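# Complete algorithms for algebraic postconditions of polynomial ODEs relative to solvable templates of unbounded degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongest algebraic postcondition of a polynomial vector field $F$ and an initial set $\psi$ is described by the ideal $I_\psi$ of polynomials vanishing on all trajectories from $\psi$. Boreale's POST algorithm finds the members of $I_\psi$ in a template of bounded degree. We replace the bound on the degree by a bound on the size of a closed-form description. For any $F$ and semialgebraic $\psi$ with real algebraic coefficients, and any $s$, we compute an ideal $J\subseteq I_\psi$ containing every invariant that follows from a *solvable description* of size at most $s$. For example, $J$ contains every invariant computed by a circuit with at most $s/3$ sums, products and powers, whatever its constants and exponents. We also compute the whole of $I_\psi$ when the trajectories from a Zariski dense open part of $\psi$ are themselves determined by solvable descriptions. This covers, in every dimension, systems integrable in the sense of Liouville or Lie by rational integrals and symmetries, for generically nondegenerate preconditions. We give no complexity bound, and the computation of $I_\psi$ for arbitrary systems remains open.

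**Keywords:** ordinary differential equations, postconditions, invariants, templates, integrability.

## 1 Introduction

A safety assertion $\psi\longrightarrow[F]\,\phi$ says that no trajectory of the vector field $F$ that starts in $\psi$ leaves $\phi$. Among algebraic sets $\phi$ there is a smallest valid one, the strongest algebraic postcondition. Its ideal $I_\psi$ consists of all polynomial conservation laws implied by $\psi$.

Boreale [Bor, Theorem 1] computes $P\cap I_\psi$ when $P$ is a finite-dimensional space of polynomials, given by a template. A template of sufficiently high degree recovers $I_\psi$, but he leaves open how to find that degree. It need not be small even for simple laws. The system $\dot x=x$, $\dot y=ny$, started at $(1,1)$, has no nonzero invariant of lower degree than $y-x^n$.

We prove a relative completeness theorem for templates that have no degree bound. An instance of such a template consists of polynomial equations in auxiliary variables, together with a triangular system of differential forms. It can express powers with arbitrary exponents, exponentials, logarithms, abelian integrals, error functions, and their inverses and compositions. Only its size is bounded, and its constants are arbitrary complex numbers. For inputs with real algebraic coefficients we obtain two results.

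1. For every $F$, every semialgebraic $\psi$ and every $s$, one can compute a valid algebraic postcondition that implies all invariants following from descriptions of size at most $s$ (Theorem 1). The invariants of degree at most $s$ are the case in which no forms or auxiliary variables are used.
2. The algorithm can certify that its answer is all of $I_\psi$. It does so, for large $s$, whenever the general trajectories from $\psi$ are determined by such descriptions (Theorem 2). This removes the template, and computes the missing degree, for integrable systems with generically nondegenerate preconditions (Corollary 2).

The obstacle is that one cannot enumerate all exponents, and cannot solve for integer exponents either (Section 6). We avoid both. All descriptions of a given size, whether or not they have algebraic consequences, are merged into a single foliation. We then decide whether the leaves of that foliation are Zariski dense. This step follows Ax's principle that non-dense leaves come from algebraic subgroups [Ax]. It also uses a factorization theorem of Cousin and Pereira [CP].

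**Structure of the paper.** Section 2 fixes notation, and Section 3 defines the templates. Section 4 presents the algorithm and its completeness theorem. Section 5 treats integrable systems. Limitations are discussed in Section 6 and related work in Section 7. The technical proofs are in Appendices A and B.

## 2 Preliminaries

**Polynomial ODEs.** Let $\mathbf x=(x_1,\dots,x_N)$ and $F=(f_1,\dots,f_N)$, and let $\mathcal L=\sum f_i\,\partial/\partial x_i$ be the Lie derivative. For $v\in\mathbb C^N$, let $\gamma_v$ be the solution of $\dot{\mathbf x}=F(\mathbf x)$, $\mathbf x(0)=v$, on its disc of convergence.

A polynomial $p$ is an *invariant* for $v$ if $p\circ\gamma_v=0$, or equivalently if $\mathcal L^jp(v)=0$ for all $j\ge0$. The ideal $I_\psi\subseteq\mathbb R[\mathbf x]$ consists of the polynomials that are invariants for all $v\in\psi$. An ideal is *invariant* if it is stable under $\mathcal L$.

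**Effective algebraic geometry.** An *effective field* $k$ is the algebraic closure of an explicitly given finitely generated field of characteristic zero. Our algorithms operate on $k$ alone. Statements about complex points hold for every embedding $k\subset\mathbb C$. We use the following standard facts; see [Sei, DS].

* **(E1)** Over $k$ one can compute radicals, irreducible components, images, normalizations, spaces of functions with bounded poles, and $\mathbb Q$-linear relations. First-order sentences with parameters in $k$ are decidable, and have the same truth value in $k$ and $\mathbb C$.
* **(E2)** Suppose that an algebraic subset of $\mathbb C^n$ is defined in degree at most $d$. Then its ideal, and those of its components and coordinate projections, are generated in degree bounded by a computable function of $n$ and $d$. Consequently irreducibility, and rank conditions at a general point, are expressed by computable first-order formulas in the coefficients.

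Varieties, algebraic groups, morphisms and forms have finite descriptions, and identities between them are decidable. If objects satisfying given identities over $k$ exist over $\mathbb C$, then they exist over $k$ and can be found by enumeration. We say that they are found *by search*.

We need Boreale's theorem only for a single initial state.

**Lemma 1** ([Bor]). *Given $F$ and $v$ over $k$, and $d\ge0$, one can compute a basis of the invariants for $v$ of degree at most $d$. It also spans the complex invariants of degree at most $d$.*

His argument works over any effective field. Apply $\mathcal L$ repeatedly to the polynomial of degree $d$ with indeterminate coefficients, until the ideal generated stops growing. Evaluation at $v$ then gives finitely many linear conditions on the coefficients.

## 3 Postconditions and solvable templates

Throughout, $\pi:\mathbb C^n\to\mathbb C^N$ is the projection onto the first $N$ coordinates.

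**Definition 1 (solvable description).** A *solvable description* $\Sigma=(W,\theta)$ consists of an algebraic set $W\subseteq\mathbb C^n$ and polynomial 1-forms $\theta_1,\dots,\theta_m$ such that, on the smooth locus of $W$,
$$d\theta_i=\sum_{j<l\le i}c_{ijl}\,\theta_j\wedge\theta_l\qquad(1\le i\le m)\tag{1}$$
for some constants $c_{ijl}$. It has *size at most $s$* if $n-N\le s$, $m\le s$, and the equations of $W$ and the coefficients of the forms have degree at most $s$.

Closed forms satisfy (1). In general, (1) is the Maurer–Cartan equation of a solvable Lie algebra, written in a triangular basis.

Equation (1) persists on every irreducible subvariety $W'\subseteq W$. Indeed, it holds on a resolution of $W$, hence on a subvariety of the resolution dominating $W'$, hence on the smooth locus of $W'$.

An *integral manifold* of $\Sigma$ is a connected, locally closed complex submanifold of $\mathbb C^n$, contained in $W$, on which all $\theta_i$ vanish. A *lift* of $\gamma_v$ is a holomorphic map $\tilde\gamma$ from a subdisc of its domain into $W$, with $\pi\circ\tilde\gamma=\gamma_v$ and $\tilde\gamma^*\theta_i=0$ for all $i$. A *piece* of $\tilde\gamma$ is the image of a smaller disc.

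**Definition 2 (consequences).** A polynomial $p$ *follows from* $(\Sigma,\tilde\gamma)$ if $p\circ\pi$ vanishes on every integral manifold containing a piece of $\tilde\gamma$. The pair *determines* $\gamma_v$ if $\pi$ has rank at most one on every such manifold. A trajectory is *solvable* if some pair determines it.

Let $I_\psi^s$ be the set of $p\in\mathbb R[\mathbf x]$ that, for each $v\in\psi$, follow from a description of size at most $s$ and a lift of $\gamma_v$. The description may depend on both $p$ and $v$. A suitable piece of a lift is itself an integral manifold, so $I^s_\psi\subseteq I_\psi$.

**Problem 1 (strongest postcondition).** Compute generators of $I_\psi$.

**Problem 2 (postcondition relative to solvable templates).** Given $s$, compute an invariant ideal $J$ with $I^s_\psi\subseteq J\subseteq I_\psi$.

A *power circuit* has the variables and arbitrary real constants as inputs. Its gates compute $g+h$, $gh$ or $g^e$, where $e$ is an arbitrary positive integer.

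**Proposition 1.** *Let $p\in I_\psi$ and $s,r\ge1$. If $\deg p\le s$, then $p\in I_\psi^s$. If $p$ has a power circuit with $r$ gates, then $p\in I_\psi^{3r}$.*

*Proof.* For the first claim take $W=\{p=0\}$ and no forms.

For the second, fix $v\in\psi$ and introduce a coordinate for each gate. Impose the equations of the sum and product gates, and set the output coordinate to zero. Consider a gate $y=g^e$. If $g$ vanishes identically along $\gamma_v$, impose $g=y=0$. Otherwise add coordinates for $1/g$ and $1/y$, and the closed form $dy/y-e\,dg/g$. The exponent occurs only as a coefficient, so the size is at most $3r$.

The values of the gates give a lift on a suitable disc. On an integral manifold containing a piece of it, each quotient $y/g^e$ of the second kind is constant, hence equal to $1$. So all gates take their intended values there, and $p\circ\pi=0$. ∎

Special functions enter in the same way. Let $\Omega$ be an upper triangular matrix of algebraic 1-forms with $d\Omega=\Omega\wedge\Omega$. Take the entries of an invertible upper triangular matrix $Y$ as new coordinates, and put $\Theta=Y^{-1}(dY-\Omega Y)$. Then $d\Theta=-\Theta\wedge\Theta$. The entries of $\Theta$, ordered by distance from the diagonal, therefore satisfy (1), and they express the equation $dY=\Omega Y$. This covers exponentials, logarithms, abelian integrals, polylogarithms and error functions. Since a description is a relation, inverse functions and compositions are covered too.

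**Example 1.** Consider $\dot x=x$, $\dot y=(x-\nu)y-x$. Put
$$\alpha=(1-\nu/x)\,dx,\qquad \omega=dy-y\alpha+dx,\qquad \theta_1=dz/z+\alpha,\qquad\theta_2=z\omega .$$
Then $d\theta_1=0$ and $d\theta_2=\theta_1\wedge\theta_2$. With coordinates for $1/x$ and $1/z$, this is a description whose size is independent of $\nu$. It determines every trajectory with $x\neq0$. When $\nu$ is a positive integer, the trajectory from $\big(1,\ \nu!\sum_{j\le\nu}1/j!\big)$ has the irreducible invariant
$$x^\nu y-\nu!\sum_{j=0}^{\nu}x^j/j!\,.$$
A polynomial template needs degree $\nu+1$ to find it.

## 4 The SPOST algorithm

We first fix one initial state $v\in k^N$ with $F(v)\ne0$, and write $\gamma=\gamma_v$. The algorithm maintains an irreducible $k$-variety $X$ containing $\gamma$. Call $X$ *$d$-tight* if every invariant for $v$ of degree at most $d$ vanishes on $X$. By Lemma 1, tightness is decidable.

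**Adapted descriptions.** Let $(W,\theta)$ be a description with $W$ irreducible. Put
$$\mathcal H_w=T_wW\cap\ker\theta,\qquad E_w=d\pi(\mathcal H_w).$$
Form four matrices in succession. Start with the Jacobian of a set of generators of the ideal of $W$. Append the rows $\theta$, then the rows $d\pi$, and finally the column $(0,0,F\circ\pi)$. Call $w$ *good* if all four have at $w$ their maximal rank on $W$.

The good points form a smooth dense open set. On it, $\mathcal H$ and $E$ are vector bundles, and $\mathcal H$ is integrable by (1). Moreover, $F(\pi w)\in E_w$ holds at every good point or at none.

The description is *adapted* to $X$ if this condition holds and $\pi(W)$ is a dense subset of $X$. Its *rank* is the rank of $E$.

The next three lemmas are proved in Appendix A. The first shows that only adapted descriptions matter.

**Lemma 2.** *From $F$, $X$ and $s$ one can compute $S$ such that, if $X$ is $S$-tight, the following hold.*

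* *(a) $F$ is tangent to $X$, and $X$ with no forms is an adapted description of size at most $S$.*
* *(b) For every description $(W,\theta)$ of size at most $s$ and every lift $\tilde\gamma$, there is an adapted description $(W',\theta)$ of size at most $S$, with $W'\subseteq W$, such that $\tilde\gamma$ lies in $W'$ and meets its good locus.*

The second replaces infinitely many descriptions by one.

**Lemma 3.** *In the situation of Lemma 2(a), one can compute a $k(X)$-vector space $\mathcal G\ni F$ of rational vector fields on $X$, and an adapted description $\Sigma_0$ over $k$, such that at general points:*

* *(a) $E_w=\mathcal G_{\pi w}$ for $\Sigma_0$;*
* *(b) $E_w\supseteq\mathcal G_{\pi w}$ for every complex adapted description of size at most $S$.*

Call a closed subvariety of $X_{\mathbb C}$ *$\mathcal G$-invariant* if its ideal is stable under every derivation of $\mathbb C[X]$ in the span of $\mathcal G$. The third lemma is where solvability is used.

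**Lemma 4.** *From $\Sigma_0$ and $\mathcal G$ one can compute $D$ such that, if $X$ is $D$-tight, the only $\mathcal G$-invariant subvariety containing $\gamma$ is $X$ itself.*

**The algorithm.** If $F(v)=0$, return $\{v\}$ and mark it *exact*. Otherwise start with $X=\mathbb A^N$.

1. Compute $S$ by Lemma 2. If $X$ is not $S$-tight, go to step 4.
2. Compute $\Sigma_0$ and $\mathcal G$ by Lemma 3, and $D$ by Lemma 4. If $X$ is not $D$-tight, go to step 4.
3. Return $X$, and mark it *exact* if $\dim\mathcal G=1$.
4. Take an invariant $q$ witnessing the failed test. Replace $X$ by an irreducible component of $X\cap\{q=0\}$ containing $\gamma$, found with Lemma 1. Go to step 1.

Now let $\psi$ be semialgebraic. It is a projection of a real algebraic set. Real radicals [Neu] and elimination therefore give the irreducible components $\psi_1,\dots,\psi_r$ of its complex Zariski closure.

For each $j$, let $k$ be the algebraic closure of $\overline{\mathbb Q}(\psi_j)$, and run the steps above at the generic point $v\in k^N$ of $\psi_j$. Let $X_j$ be the result. By elimination, compute the ideal $J_j\subseteq\overline{\mathbb Q}[\mathbf x]$ of polynomials vanishing on $X_j$.

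$\mathrm{SPOST}_F(\psi,s)$ returns the ideal $J\subseteq\mathbb R[\mathbf x]$ generated by the real and imaginary parts of generators of $\bigcap_j(J_j\cap\overline{J_j})$, where the bar denotes complex conjugation. The result is marked exact if all $X_j$ are.

**Results.**

**Theorem 1 (correctness and relative completeness of SPOST).** *Let $F$ be a polynomial vector field and $\psi\subseteq\mathbb R^N$ a semialgebraic set, both with real algebraic coefficients, and let $s\ge1$. Then $\mathrm{SPOST}_F(\psi,s)$ terminates with an invariant ideal $J$, and:*

* *(a) $I_\psi^s\subseteq J\subseteq I_\psi$;*
* *(b) if the result is marked exact, then $J=I_\psi$.*

*Proof.* Step 4 lowers $\dim X$, so it occurs at most $N$ times for each component. The returned $X$ contains $\gamma$ and is both $S$-tight and $D$-tight. By Lemma 2(a), $F$ is tangent to it.

*One initial state.* Let $p$ follow from $(\Sigma,\tilde\gamma)$, with $\Sigma$ of size at most $s$. We show that $p$ vanishes on $X$.

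Take $W'$ from Lemma 2(b), and let $M$ be a small leaf of $\mathcal H$ through a good point of $W'$ on $\tilde\gamma$. It is an integral manifold of $\Sigma$ containing a piece of $\tilde\gamma$. Hence $p$ vanishes on the Zariski closure $Y$ of $\pi(M)$, and $Y$ contains $\gamma$.

Let $\partial$ be a derivation of $\mathbb C[X]$ in the span of $\mathcal G$. By Lemma 3(b) and continuity, $\partial(\pi w)\in E_w=d\pi(T_wM)$ for all $w\in M$. So if $q$ vanishes on $\pi(M)$, then $\partial q$ does too. Thus $Y$ is $\mathcal G$-invariant, and Lemma 4 gives $Y=X$.

If $\dim\mathcal G=1$, every such $\partial$ is parallel to $F$. Since $F$ has no zero on $\gamma$, the field $\partial$ is tangent to $\gamma$. The Zariski closure of $\gamma$ is then $\mathcal G$-invariant, so it equals $X$. In this case every invariant vanishes on $X$. Both conclusions are trivial when $F(v)=0$.

*General preconditions.* Each $J_j$ is stable under $\mathcal L$ and vanishes on $\psi_j$. Hence $J$ is invariant and $J\subseteq I_\psi$.

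Let $p\in I^s_\psi$, or let $p\in I_\psi$ if the result is marked exact. Let $L\supseteq\overline{\mathbb Q}$ be a countable field containing the coefficients of $p$. Each $\psi_j$ is the Zariski closure of a connected analytic cell of $\psi$. The countably many proper $L$-subvarieties of $\psi_j$ meet this cell in nowhere dense sets. So some $\xi\in\psi$ is generic in $\psi_j$ over $L$.

Embed $k$ in $\mathbb C$ over $\overline{\mathbb Q}$, sending $v$ to $\xi$. By the first part, $p$ vanishes on $X_j$. Write $p=\sum\lambda_ip_i$, with $p_i\in\overline{\mathbb Q}[\mathbf x]$ and with $\lambda_i\in L$ linearly independent over $\overline{\mathbb Q}$. The fields $L$ and $k$ are linearly disjoint over $\overline{\mathbb Q}$. Hence every $p_i$ vanishes on $X_j(k)$, that is, $p_i\in J_j$. This holds for every $j$, and $p$ is real, so $p\in J$. ∎

For a space $P$ of polynomials of degree at most $s$, Proposition 1 gives $P\cap I_\psi=P\cap J$. Theorem 1 thus contains Boreale's completeness statement. It also tells us how large a template POST needs.

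**Corollary 1.** *For $F$ and $\psi$ as in Theorem 1, and $r\ge1$, one can compute $d$ such that the members of $I_\psi$ of degree at most $d$ generate an ideal containing every member of $I_\psi$ that has a power circuit with $r$ gates.*

*Proof.* Take the largest degree of a generator returned by $\mathrm{SPOST}_F(\psi,3r)$. ∎

## 5 Application to integrable systems

**Theorem 2 (strongest postconditions for solvable trajectories).** *Let $F$ and $\psi$ be as in Theorem 1. Run $\mathrm{SPOST}_F(\psi,s)$ for $s=1,2,\dots$ until a result is marked exact. If this procedure halts, it returns $I_\psi$. It halts whenever there is a Zariski open $O\subseteq\mathbb C^N$ such that $\psi\cap O$ is Zariski dense in $\psi$ and all trajectories from $\psi\cap O$ are solvable.*

*Proof.* The first claim is Theorem 1(b).

For each $j$, choose as above a generic point $\xi\in\psi\cap O$ of $\psi_j$, and use the corresponding embedding of $k$. If $F(\xi)=0$, then $X_j$ is marked exact. Otherwise let $s$ be at least the size of a description determining $\gamma_\xi$. In the proof of Theorem 1, $\pi$ then has rank one on $M$, so the adapted description $(W',\theta)$ has rank one. Lemma 3(b) gives $\dim\mathcal G=1$. Thus all $X_j$ are marked exact for large $s$. ∎

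The descriptions need not be supplied as input. Adding constant ghost variables preserves solvability. The theorem therefore also applies to the preconditions $\mathbf x=\mathbf x_0$ used in [Bor], provided the general trajectory of $F$ is solvable.

**Corollary 2.** *Let $F$ and $\psi$ be as in Theorem 1. Suppose that there are rational vector fields $F_1=F,F_2,\dots,F_r$ with common rational first integrals $h_1,\dots,h_{N-r}$ such that, modulo multiples of $F$,*
$$[F,F_j]\equiv0,\qquad [F_j,F_l]\equiv\sum_{i\ge2}c^i_{jl}F_i\qquad(j,l\ge2),$$
*where the $c^i_{jl}$ are the structure constants of a solvable Lie algebra. Let $O$ be the set where these data are regular, the $F_j$ are independent, and the $dh_i$ are independent. If $\psi\cap O$ is Zariski dense in $\psi$, then the procedure of Theorem 2 computes $I_\psi$.*

*Proof.* Let $v\in\psi\cap O$. Let $W$ be the level set of $h$ through $v$, inside a principal open neighbourhood of $v$ contained in $O$. One extra coordinate makes $W$ a closed algebraic set.

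The $F_j$ form a frame on $W$. The dual forms satisfy $d\theta_i=-\sum_{2\le j<l}c^i_{jl}\theta_j\wedge\theta_l$ for $i\ge2$. A complex solvable Lie algebra has a full flag of ideals, so a constant change of basis puts $\theta_2,\dots,\theta_r$ in the form (1). Their common kernel is spanned by $F$, so they determine $\gamma_v$. ∎

The commutative case includes every polynomial Hamiltonian system that is Liouville integrable with rational integrals. No assumption is made on the frequencies, so the algorithm finds resonances of every order.

## 6 Discussion

**Ideals instead of parameter sets.** POST also returns the set of template parameters that give invariants. For templates with unknown exponents, even the emptiness of this set is undecidable. Take $\dot x=x$ and $x(0)=1$, and let $A,B$ be polynomials with positive integer coefficients. The expression $x^{A(e)}-x^{B(e)}$ is a fixed power circuit with repeated unknown exponents $e=(e_1,\dots,e_n)$. It is an invariant exactly when $A(e)=B(e)$, which encodes Hilbert's tenth problem. Theorem 1 obtains all the consequences of the valid instances without identifying those instances.

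**The role of solvability.** Lemma 4 rests on a dichotomy: either there is a rational first integral, or all leaves meeting some dense open set are Zariski dense (Proposition 2 below). This dichotomy fails for general vector fields [BLSM]. Problem 1 in full therefore needs a further idea.

**Cost.** SPOST uses quantifier elimination and several terminating searches. It establishes computability. We have not implemented it or bounded its running time.

## 7 Conclusion, further and related work

We have extended relative completeness from templates of bounded degree to solvable descriptions of bounded size. We have also solved the strongest postcondition problem when the general trajectories from the precondition are solvable. Natural next questions are complexity bounds, and descriptions with non-solvable Lie algebras.

The closest work is [Bor], which supplies both the problem and Lemma 1. Ghorbal and Platzer [GP] characterize algebraic invariants and generate them from templates of fixed degree. Simmons and Platzer [SP] extract invariants from given equations by differential elimination.

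Without a degree bound, algebraic relations can be computed for linear dynamics with constant coefficients [MOPW] or with rational coefficients in time [Hru]. There are also decision procedures for explicitly given Liouvillian towers [Sin]. Theorem 2 includes the first of these classes of ODEs, but we do not claim that it includes the other two. It applies to nonlinear systems whose solutions are only implicitly defined, for example by the inversion of abelian integrals.

For planar fields, Prelle and Singer [PS] and Chèze and Combot [CC] find closed-form first integrals under a degree bound. Huang, Liu and Zhang [HLZ] decide the existence of a rational first integral of any planar field over $\overline{\mathbb Q}$. Their last step tests whether one closed form on a surface is a logarithmic or elliptic pullback. Proposition 2 treats any solvable family of forms in any dimension, and it controls individual leaves as well as the general one. It does not subsume their theorem.

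The link between non-dense leaves and subgroups is due to Ax [Ax], and was extended to connections in [BCFN]. Effective bounds on exceptional loci in related settings appear in [Bin, BU]. Our Wronskian step is Pereira's extactic construction [Per]. The stopping rule in Lemma B.1 is that of [Lom] and [HLZ, Lemma 5.3].

## Appendix A. Proofs of Section 4

**Proof of Lemma 2.** Choose $S$ at least the degrees of generators of the ideal of $X$ and of their Lie derivatives. These are all invariants, so $S$-tightness gives (a).

For (b), start with an irreducible component of $W\cap\pi^{-1}(X)$ containing $\tilde\gamma$. If $\tilde\gamma$ meets no good point, pass to a component of the complement of the good locus that contains $\tilde\gamma$, and repeat. The dimension drops each time, so the process ends after at most $N+s$ steps with a variety $W'$.

Each step adds minors of matrices of bounded size and degree. By (E2), we may enlarge $S$, depending only on $F$, $X$ and $s$, so that both $W'$ and the closure of $\pi(W')$ are defined in degree at most $S$.

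The equations of that closure are invariants, so by tightness it equals $X$. At a good point $\tilde\gamma(t)$, the vector $\tilde\gamma'(t)$ lies in $\mathcal H$ and projects to $F$. Hence $(W',\theta)$ is adapted. ∎

**Proof of Lemma 3.** For $T\ge S$, let $\rho(T)$ be the least rank of an adapted description of size at most $T$. By (E1) and (E2), it is computable and is attained over $k$.

Let $\Sigma_1,\Sigma_2$ be adapted. Consider a component of $W_1\times_XW_2$ corresponding to a minimal prime of the reduced ring $\mathbb C(W_1)\otimes_{\mathbb C(X)}\mathbb C(W_2)$, and give it both lists of forms. At a general point, a tangent vector is a pair of tangent vectors with the same image in $X$. Therefore
$$E_{(w_1,w_2)}=E_{w_1}\cap E_{w_2}.\tag{2}$$
In particular, the component is an adapted description. If both factors have size at most $T$, then by (E2) it has size at most a computable $B(T)\ge T$.

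Iterate $B$ from $S$ until $\rho(T)=\rho(B(T))$, which takes at most $N$ steps. Find an adapted $\Sigma_0$ over $k$ of size at most $T$ and rank $\rho(T)$. By (2) and minimality, $E_{w_0}\subseteq E_w$ generically on every such component, for every adapted $\Sigma$ of size at most $T$.

Apply this with $\Sigma=\Sigma_0$. Each ratio $e\in k(W_0)$ of Plücker coordinates of $E$ then satisfies $e\otimes1=1\otimes e$ in the reduced ring $k(W_0)\otimes_{k(X)}k(W_0)$. So $e\in k(X)$. Thus $E$ descends to a space $\mathcal G$ over $k(X)$, which satisfies (a) and (b). ∎

Lemma 4 depends on the following result, proved in Appendix B. A *first integral* of $\mathcal H$ is a nonconstant rational function killed by all vector fields in $\mathcal H$.

**Proposition 2 (first integral or dense leaves).** *Given a solvable description over an effective field, with $W$ irreducible, one can compute either*

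* *(i) a first integral of $\mathcal H$, or*
* *(ii) a smooth dense open $W^\circ\subseteq W$, on which $\mathcal H$ is a subbundle, such that the local leaf through every complex point of $W^\circ$ is Zariski dense in $W$.*

**Proof of Lemma 4.** We use induction on $\dim W_0$, allowing effective extensions of $k$. Apply Proposition 2 to $\Sigma_0$.

*Case (ii).* Shrink $W^\circ$ so that $\mathcal H$ has a frame $\delta_j$ with $d\pi(\delta_j)=\sum_lu_{jl}\partial_l$, where the $u_{jl}$ are regular and the $\partial_l\in\mathcal G$ are derivations of $k[X]$. Compute a polynomial $g$, nonzero on $X$, with $X\cap\{g\ne0\}\subseteq\pi(W^\circ)$. Put $D=\deg g$.

If $X$ is $D$-tight, then $g$ is not an invariant, so some $w\in W^\circ$ lies above $\gamma$. Let $Y\supseteq\gamma$ be $\mathcal G$-invariant. The pullback of its ideal is stable under the $\delta_j$ and vanishes at $w$. It therefore vanishes on the leaf through $w$. That leaf is dense in $W_0$, so $Y=X$.

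*Case (i), with the first integral $f$ algebraic over $k(X)$.* By Lemma 3(a), $F$ lifts to a rational vector field in $\mathcal H$. Applying this lift to the minimal equation of $f$ shows that $F$ kills its coefficients. One coefficient, say $A/B$, is nonconstant. Either $B$ vanishes on $\gamma$, or $A-cB$ does for some constant $c$. Neither vanishes on $X$. So $X$ is not $D$-tight for $D=\max(\deg A,\deg B)$, and the assertion holds vacuously.

*Case (i), with $f$ transcendental over $k(X)$.* Let $k'$ be the algebraic closure of $k(c)$, where $c$ is a new indeterminate. Any embedding of $k$ in $\mathbb C$ extends to $k'$. Replace $W_0$ by a component of the generic fibre $f=c$. This component dominates $X_{k'}$ and has smaller dimension. Since $\mathcal H$ is tangent to the fibres, Lemma 3(a) still holds with the same $\mathcal G$. The induction hypothesis applies. ∎

## Appendix B. Proof of Proposition 2

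We use three published results.

* **(F1)** Finitely many closed regular 1-forms on a smooth affine complex variety $W$ are pullbacks of invariant forms under a morphism $a:W\to G$ to a connected commutative algebraic group [FW].
* **(F2)** Let $A$ be an abelian variety over a finitely generated field $K$ of characteristic zero. Then $A(K)$ is finitely generated [LN], and $\mathrm{End}_K(A)\otimes\mathbb Z_\ell=\mathrm{End}_{\mathrm{Gal}}(T_\ell A)$ [Fal]. If $A[3]\subseteq A(K)$, all endomorphisms of $A$ are defined over $K$ [Sil].
* **(F3)** A reducible flat rational $\mathfrak{sl}_2$-connection on a complex projective manifold becomes, after a generically finite pullback and a rational gauge transformation, diagonal, or strictly upper triangular, or the pullback of a connection on a curve [CP, LPT].

For irreducible $Y$, we say that $a:Y\to G$ *generates* the subgroup $H$ generated by $a(Y)-a(Y)$. This subgroup is closed and connected, and is the image of some power of $Y$ under an alternating sum. Invariant forms are additive, so for an invariant form $\omega$,
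$$a^*\omega=0\iff\omega|_H=0.\tag{3}$$

In (F1) we may translate $a$ and shrink $G$ so that $a$ generates $G$. By (3), this means that $a^*$ is injective on invariant forms. Such a pair $(G,a)$ can be found by search, together with its Chevalley sequence
$$0\to\mathbb G_m^b\times\mathbb G_a^c\to G\to A\to0,$$
where $A$ is an abelian variety. The groups $\mathrm{Hom}(G,\mathbb G_m)$ and $\mathrm{Hom}(G,A)=\mathrm{End}(A)$ are free of finite rank, and are the same over $k$ and $\mathbb C$.

**Lemma B.1.**

* *(a) One can compute bases of $\mathrm{Hom}(G,\mathbb G_m)\otimes\mathbb Q$ and $\mathrm{End}(A)\otimes\mathbb Q$.*
* *(b) Suppose that $a:Y\to G$ generates $G$, and that $a^*\omega=df/f$ for an invariant form $\omega$ and some $f\in\mathbb C(Y)^*$. Then $n\omega=d\chi/\chi$ for a character $\chi$ and an integer $n\ge1$.*

*Proof.* (a) Replace $G$ by $G/\mathbb G_a^c$. Choose a finitely generated field $K$ over which the sequence and the points of $A[3]$ are defined. A character is determined by its restriction to $\mathbb G_m^b$, so it is defined over $K$.

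The character group is the kernel of the extension-class map $\mathbb Z^b\to A^\vee(K)$. Likewise, $\mathrm{Hom}_{\mathrm{Gal}}(T_\ell G,T_\ell\mathbb G_m)$ is the kernel of $\mathbb Z_\ell^b\to H^1(K,T_\ell A^\vee)$, because $T_\ell A^\vee$ has no nonzero Galois invariants. Up to sign, the second map is the first followed by the Kummer map. By finite generation, the Kummer map is injective on $A^\vee(K)\otimes\mathbb Z_\ell$. Together with (F2), this gives
$$\mathrm{Hom}(G_1,G_2)\otimes\mathbb Z_\ell=\mathrm{Hom}_{\mathrm{Gal}}(T_\ell G_1,T_\ell G_2)\tag{4}$$
for $(G_1,G_2)=(G,\mathbb G_m)$ and $(A,A)$.

Let $V_n$ be the image of $\mathrm{Hom}_{\mathrm{Gal}}(G_1[\ell^n],G_2[\ell^n])$ in $\mathrm{Hom}(G_1[\ell],G_2[\ell])$. These spaces are computable and decreasing. By compactness, they eventually equal the reduction of the module (4). That module is saturated in $\mathrm{Hom}(T_\ell G_1,T_\ell G_2)$. Hence $\dim V_n$ is always at least the rank of $\mathrm{Hom}(G_1,G_2)$, and eventually equals it.

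Now enumerate homomorphisms, testing $\mathbb Q$-independence on their differentials. Stop when the number of independent ones equals some $\dim V_n$.

(b) Let $H\subseteq G\times\mathbb G_m$ be generated by $(a,f)$, and let $z$ be the coordinate on $\mathbb G_m$. By (3), $\omega-dz/z$ vanishes on $H$. So $H$ does not contain $\mathbb G_m$, and the surjection $H\to G$ has a finite kernel, of order $n$ say. Then $z^n$ descends to the required character. ∎

Call a closed form $\alpha$ *torsion* if $n\alpha=du/u$ for some $n\ge1$ and some rational function $u\neq0$. By (F1) and Lemma B.1, this is decidable. Taking norms gives:
$$\text{if } du=u\alpha \text{ for a nonzero algebraic function } u, \text{ then } \alpha \text{ is torsion.}\tag{5}$$

**Lemma B.2.** *Let $\alpha$ be a closed rational form on $W$. Let $\mathcal E$ be a finite-dimensional space of rational forms satisfying $d\eta=\alpha\wedge\eta$. One can compute a finite étale cover of a dense open subset of $W$ on which one of the following holds.*

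* *(a) $\alpha=dh/h$.*
* *(b) $\alpha$ is not torsion, and $\eta=df_\eta-f_\eta\alpha$ for all $\eta\in\mathcal E$.*
* *(c) $\alpha$ is not torsion, and there is a dominant morphism $\beta$ to a smooth affine curve $C$ such that, for all $\eta\in\mathcal E$,*
$$\alpha=dh/h+\beta^*\alpha_0,\qquad \eta=df_\eta-f_\eta\alpha+h\,\beta^*\eta_0 .$$

*Here $h$ is a unit, all data are regular and computable, and $f_\eta$ and $\eta_0$ depend linearly on $\eta$.*

*Proof.* If $n\alpha=du/u$, adjoin $h=u^{1/n}$. Otherwise it suffices to prove existence, since the data can then be found by search. By (5), $\alpha$ remains non-torsion on finite covers.

For each $\eta$ in a basis of $\mathcal E$, apply (F3) to the flat connection
$$d+\begin{pmatrix}-\alpha/2&\eta\\0&\alpha/2\end{pmatrix},$$
and pass to a common cover. The strictly triangular case would make $\alpha$ torsion. In the diagonal case the extension splits, so $\eta=df-f\alpha$ for some $f$.

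In the remaining case we may assume that the map to the curve has irreducible general fibre. The invariant line is constant along the fibres, so it descends to the curve. Comparing the two triangular frames gives the formulas in (c) for this $\eta$.

It remains to use the same $\beta$ and $h$ for all basis elements. Suppose that
$$\alpha=dh_1/h_1+\beta_1^*\alpha_1=dh_2/h_2+\beta_2^*\alpha_2 .$$
On a general fibre of $\beta_1$ we have $d\log(h_1/h_2)=\beta_2^*\alpha_2$. If $\beta_2$ were nonconstant on that fibre, then $h_1/h_2$ would be algebraic there over the function field of the second curve. By (5), $\alpha_2$ and hence $\alpha$ would be torsion.

So the two maps define the same relatively algebraically closed subfield $\mathbb C(C)$ of $\mathbb C(W)$. The form $d\log(h_2/h_1)$ comes from $C$, so $h_2/h_1\in\mathbb C(C)$. This quotient can be absorbed into $\eta_0$. Finally, shrink $W$ and $C$ to make all data regular. ∎

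**Proof of Proposition 2.**

*Step 1: preparation.* By (1) and Cartan's formula, the Lie derivative of each $\theta_i$ along a vector field in $\mathcal H$ is zero.

Suppose that $i$ is least with $\theta_i=\sum_{j<i}a_j\theta_j$ over $k(W)$. Differentiating this relation shows that $\mathcal H$ kills the $a_j$. If one of them is nonconstant, return it. Otherwise delete $\theta_i$, which preserves the form of (1).

After shrinking, we may thus assume that $W$ is smooth and affine, that the $\theta_i$ are independent everywhere, and that $\mathcal H$ has a frame $\delta_1,\dots,\delta_e$.

Write (1) as $d\theta_i=\alpha_i\wedge\theta_i+\sigma_i$, where $\alpha_i$ and $\sigma_i$ involve only $\theta_1,\dots,\theta_{i-1}$, with constant coefficients. The terms of $d^2\theta_i=0$ that contain $\theta_i$ give $d\alpha_i=0$. Let $\mathcal E_i$ be the space of constant combinations $\eta$ of the forms $\theta_j$ with $d\eta=\alpha_i\wedge\eta$.

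Apply Lemma B.2 to every pair $(\alpha_i,\mathcal E_i)$, and replace $W$ by a common irreducible cover. This is harmless: density of leaves descends, and a first integral descends through the coefficients of its minimal polynomial.

By (F1), find $a:W\to G$, generating $G$, such that the following closed forms are pullbacks of invariant forms: all $\eta/h$ with $\eta\in\mathcal E_i$ in case (a), and $\alpha_i$ in case (b).

*Step 2: a form vanishing on a non-dense leaf.* Let $Y\subsetneq W_{\mathbb C}$ be the Zariski closure of a local leaf. It is irreducible and tangent to $\mathcal H$. A rational function on $Y$ killed by $\mathcal H$ is constant, because the leaf is dense in $Y$.

The forms $\theta_j|_Y$ have rank $\dim Y-e$, so they are dependent. Let $i$ be least with $\theta_i|_Y=\sum_{j<i}a_j\theta_j|_Y$. As in Step 1, the $a_j$ are killed by $\mathcal H$, so they are constants.

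Put $\eta=\theta_i-\sum a_j\theta_j$. The form $d\eta-\alpha_i\wedge\eta$ is a constant combination of the $\theta_j\wedge\theta_l$ with $j<l<i$, and it vanishes on $Y$. Those 2-forms are independent on $Y$, so the combination is zero. Hence
$$0\ne\eta\in\mathcal E_i\otimes\mathbb C,\qquad\eta|_Y=0 .$$

*Step 3: equations for non-dense leaves.* We construct a finite-dimensional space $P\subseteq k[W]$, independent of $Y$, such that one of the following holds:

* (A) a nonzero element of $P\otimes\mathbb C$ vanishes on $Y$;
* (B) $a|_Y$ generates a proper subgroup of $G$.

Write $\alpha=\alpha_i$, and consider the three cases of Lemma B.2.

In case (a), a nonzero invariant form pulls back to $\eta/h$, which vanishes on $Y$. By (3), (B) holds.

In case (b), put all $f_\eta$ into $P$. Our $f_\eta$ is nonzero because $\eta\neq0$. If it vanishes on $Y$, then (A) holds. Otherwise $\alpha|_Y=df_\eta/f_\eta$. If $a|_Y$ generated $G$, Lemma B.1(b) would make $\alpha$ torsion on $W$. So (B) holds.

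In case (c), put $1$ and $\beta^*b$ into $P$, for some nonconstant $b\in k[C]$. This gives (A) when $\beta$ is constant on $Y$. Otherwise the function $r=-(f_\eta/h)|_Y$ satisfies
$$dr-r\,\beta^*\alpha_0=\beta^*\eta_0 .$$
It is therefore algebraic over $\mathbb C(C)$. The difference of two conjugates of $r$ solves $du=u\alpha_0$, so it is zero by (5). Thus $r\in\mathbb C(C)$.

Suppose that $r$ has a pole of order $\nu$ at a point of the smooth completion of $C$. Comparing leading terms, either $\eta_0$ has a pole of order greater than $\nu$ there, or $\alpha_0$ has a simple pole with residue $-\nu$. So $r\in R\otimes\mathbb C$ for a computable finite-dimensional space $R\subseteq k[C]$.

Put $h\beta^*R$ and all $f_\eta$ into $P$. The function $f_\eta+h\beta^*r$ vanishes on $Y$. It is nonzero on $W$, because $d-\alpha$ maps it to $\eta$. So (A) holds.

*Step 4: removing alternative (B).* Using Lemma B.1(a) and linear algebra over $\mathbb Q$, decide whether some nonzero $\varphi$ in $\mathrm{Hom}(G,\mathbb G_m)$ or $\mathrm{Hom}(G,A)$ satisfies $d(\varphi\circ a)(\delta_j)=0$ for all $j$. If so, $\varphi\circ a$ is nonconstant but constant on leaves. Pulling back a suitable rational function gives a first integral, which we return.

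Suppose that there is no such $\varphi$. Enlarge $P$ by two spaces:

* the span of the functions $(a^*\omega)(\delta_j)$, for invariant forms $\omega$;
* a space whose complexification contains every regular function $f$ such that $df=a^*\omega$ for some invariant $\omega$.

The second space can be computed. Indeed, on a normal projective compactification of $W$, the order of a pole of $f$ along a boundary divisor is smaller than that of $df$.

Let $Y$ satisfy (B), with proper subgroup $H$. If $G/H$ is affine, it maps onto $\mathbb G_a$ or $\mathbb G_m$. Otherwise it has a nonzero abelian quotient, which is also a quotient of $A$. By Poincaré reducibility, $G/H$ then has a nonzero homomorphism to $A$. In every case we obtain a nonzero homomorphism $\varphi$ from $G$, with $\varphi\circ a$ constant on $Y$.

If the target is $\mathbb G_a$, then $\varphi\circ a$ minus that constant witnesses (A). Otherwise the failed test provides an index $j$, and a form $\omega$ pulled back through $\varphi$, with $(a^*\omega)(\delta_j)\ne0$ on $W$. This function vanishes on $Y$, since $\delta_j$ is tangent to $Y$. So (A) now holds for every non-dense leaf.

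*Step 5: a Wronskian.* Let $b_1,\dots,b_M$ be a basis of $P$. Compute the smallest subspace $\mathcal V\subseteq k(W)^M$ that contains $(b_1,\dots,b_M)$ and is stable under the $\delta_j$. It is spanned by iterated derivatives of this vector, and it stabilizes within $M$ rounds.

If $\dim\mathcal V=M$, some $M$ of these derivatives have a nonzero determinant $g\in k[W]$. At a point where $g\ne0$, no nonzero constant combination of the $b_i$ can vanish on the leaf. By (A), that leaf is dense. Return $W^\circ=\{g\ne0\}$.

Otherwise the annihilator of $\mathcal V$ is nonzero and stable under the $\delta_j$. Choose in it a nonzero vector $(c_i)$ of minimal support, with one entry equal to $1$. Its derivatives have smaller support, so they vanish. We have $\sum c_ib_i=0$, and the $b_i$ are independent over $k$, so some $c_i$ is nonconstant. Return this first integral. ∎
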